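\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lc}{\leftrightarrow}

\title{Star-Shaped Connectivity of Neural Network Landscapes:\\ A Short Layerwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global minima of a wide neural network can be joined by very simple paths. Lin, Li and Wu \cite{LLW24} proved a strong form of this, called \emph{star-shaped connectivity}: in a linear network of depth $L$ and width $m>1+r(L-1)$, almost every $r$-tuple of global minima is joined to one common center by line segments of global minima.

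We give a short proof of this theorem. Each layer of the center is obtained separately, by prescribing a linear map on $r$ independent vectors, and one bilinear identity verifies the construction. The proof needs only $m\ge r$, whatever the depth, and this width is optimal when the input dimension is large. We also give self-contained proofs of the piecewise linear connectivity theorems of \cite{LLW24} and of its star-shaped theorems for two-layer ReLU networks.
\end{abstract}

\section{Introduction}

The loss of a neural network is not convex, and the segment between two global minima usually crosses a barrier. Yet a curved path can often avoid the barrier \cite{FB17,DVSH18}, and in experiments one bend is enough \cite{GIP18}. This phenomenon is known as \emph{mode connectivity}.

Lin, Li and Wu \cite{LLW24} found that one bend point can serve many minima at once. They proved this star-shaped connectivity in two models. For two-layer ReLU networks their argument is a union bound. The substantial case is that of deep linear networks, and we take it as their main theorem. Their proof expands the network along each segment as a polynomial of degree $L$, whose coefficients are sums of mixed products of layers. An induction, supported by an auxiliary lemma, keeps a growing family of these sums linearly independent. At the input layer the family has $1+r(L-1)$ members, and all the constraints are solved there together.

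We avoid this expansion. A product of two affine functions of $t$ is again affine if the product of their slopes is zero. By arranging this in every layer, we make the network affine along each segment, and an affine function with equal values at both ends is constant. Our contributions are the following.

\begin{itemize}
\item \textbf{The main theorem.} We prove star-shaped connectivity of linear networks for all $m\ge r$ (Theorem \ref{thm:main}). The whole proof is Appendix \ref{pf:main}. It includes the fact that the exceptional tuples form a null set, which \cite{LLW24} asserts without proof. Nothing else in this paper is needed for it.
\item \textbf{Complements for linear networks.} The width $r$ cannot be lowered in general (Proposition \ref{prop:sharp}). Any two minima are joined by three segments once $m\ge2$ (Theorem \ref{thm:3pl}); the earlier requirement was $m>2L-1$.
\item \textbf{Two-layer ReLU networks.} We replace the nested case analysis for four-piece connectivity by one paragraph (Theorem \ref{thm:4pl}). For star-shaped connectivity (Theorem \ref{thm:relu-star}) we keep the short arguments of \cite{LLW24}, and supply an inequality in place of an independence assumption made there.
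\end{itemize}

The geodesic distance estimates of \cite{LLW24} are separate results, and we do not reprove them.

\subsection{Related works}

\paragraph*{Understanding the mode connectivity.}
Freeman and Bruna \cite{FB17} studied the connectedness of sublevel sets. Trager, Kohn and Bruna \cite{TKB20} counted the connected components of the set of factorizations of a matrix. Kuditipudi et al.\ \cite{KWL19} built piecewise linear paths that pass through sparse subnetworks, a device also used in \cite{LLW24} and in our ReLU proofs. The global minima of the ReLU model were described by Safran, Yehudai and Shamir \cite{SYS21}.

\paragraph*{Layerwise connectivity.}
Our criterion for a segment (Lemma \ref{lem:segment}) is not new. It is the \emph{commutativity} condition of Zhou et al.\ \cite{ZYY23}, applied to the transposed linear network. They showed that this condition, together with an additivity condition on the activations, makes the features of two given networks interpolate linearly. What we add is the observation that it can be solved for an unknown center, for $r$ minima simultaneously and for each layer separately.

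\paragraph*{Star-shaped structures.}
Annesi et al.\ \cite{ALL23} found a star-shaped solution space in the spherical negative perceptron. Sonthalia et al.\ \cite{SRAO25} conjectured, with experimental support, that the solutions of deep networks form a star domain up to permutations. For the theorem considered here, the only earlier proof we know is that of \cite{LLW24}. From it we take the idea of requiring the partial products of the given minima to be linearly independent.

\section{Preliminaries}

\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, and $e_j$ for the $j$th standard basis vector. The population squared loss of a parameter $\theta$ is $\mathcal R(\theta)$. In both of our models its minimum is zero, so the set of global minima is $\cM=\{\theta:\mathcal R(\theta)=0\}$. The following terminology is that of \cite{LLW24}.

\begin{definition}[$k$-piece linear connectivity]
We write $\theta\lc\beta$ if $t\theta+(1-t)\beta\in\cM$ for all $t\in[0,1]$. Two minima are \emph{$k$-PL connected} if a chain of at most $k$ such segments joins them.
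\end{definition}

\begin{definition}[Center]
A \emph{center} of $\theta_1,\dots,\theta_r\in\cM$ is a point $\beta\in\cM$ with $\theta_i\lc\beta$ for every $i\in[r]$.
\end{definition}

\section{Linear networks}\label{sec:linear}

A linear network of depth $L\ge2$ and width $m$ has parameter $\theta=(A_L,\dots,A_1)$ and computes $x\mapsto A_L\cdots A_1x$. Here $A_L\in\R^{1\times m}$, $A_1\in\R^{m\times d}$, and the other layers are $m\times m$. (At depth one there is only one minimum.)

\begin{assumption}
The label is $y=Qx$ with $Q\in\R^{1\times d}$, and $\E[xx^T]$ is positive definite.
\end{assumption}

Thus $\cM=\{\theta:A_L\cdots A_1=Q\}$. ``Almost every'' refers to the Lebesgue (surface) measure on $\cM$ and to its products. Define the \emph{readouts} of $\theta$ to be the row vectors
\[
a_l=A_L\cdots A_{l+1}\quad(0\le l<L),\qquad a_L=1.
\]
Then $a_{l-1}=a_lA_l$, and $\theta\in\cM$ exactly when $a_0=Q$. We denote the layers and readouts of $\theta_i$ by $A_l^{(i)},a_l^{(i)}$, and those of $\beta$ by $B_l,b_l$.

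\begin{lemma}[Linear connectivity; cf.\ \cite{ZYY23}]\label{lem:segment}
If $\theta,\beta\in\cM$ satisfy $(a_l-b_l)(A_l-B_l)=0$ for every $l\in[L-1]$, then $\theta\lc\beta$.
\end{lemma}

\subsection{Star-shaped connectivity}

Call the minima $\theta_1,\dots,\theta_r$ \emph{independent} if, for each $l\in[L-1]$, the vectors $a_l^{(1)},\dots,a_l^{(r)}$ are linearly independent.

\begin{theorem}[Star-shaped linear connectivity]\label{thm:main}
Independent minima have a center. If $m\ge r$, then almost every $(\theta_1,\dots,\theta_r)\in\cM^r$ has a center.
\end{theorem}

Since $m>1+r(L-1)$ implies $m\ge r$, this contains the theorem of \cite[Section 4]{LLW24}. The lemma and the theorem are proved in Appendix \ref{pf:main}. The idea is to give the center the same readouts as $\theta_1$. Once the readouts are fixed, the condition of Lemma \ref{lem:segment} is linear in $B_l$ and involves no other unknown layer.

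The next result, proved in Appendix \ref{pf:sharp}, shows that this special choice costs nothing in width when $d$ is large.

\begin{proposition}\label{prop:sharp}
Let $Q\ne0$, $m\ge2$ and $d\ge m^2$. At every depth $L\ge2$, the $(m+1)$-tuples of minima that have a center form a null set.
\end{proposition}

\subsection{The $k$-piece linear connectivity}

\begin{theorem}\label{thm:3pl}
If $m\ge2$, then almost every pair of minima is $2$-PL connected, and every pair is $3$-PL connected.
\end{theorem}

See Appendix \ref{pf:3pl} for the proof. The width condition is necessary: for $m=1$ and $Q\neq0$, the scalar $A_L$ cannot change sign along a path in $\cM$.

\section{Two-layer ReLU networks}\label{sec:relu}

Let $\sigma(z)=\max(z,0)$. The parameter is now a matrix $\theta=(w_{uj})\in\R^{m\times d}$, whose row $w_u$ is the weight of neuron $u$.

\begin{assumption}
We have $M\le\min(m,d)$, the input $x$ is uniform on the unit sphere of $\R^d$, and
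\[
\mathcal R(\theta)=\E\Big[\Big(\sum_{u=1}^m\sigma(w_u\cdot x)-\sum_{j=1}^M\sigma(x_j)\Big)^2\Big].
\]
\end{assumption}

A neuron has \emph{type} $j\in[M]$ if its weight is a positive multiple of $e_j$. It is \emph{idle} if its weight is zero.

\begin{lemma}[\cite{SYS21,LLW24}]\label{lem:relu}
A matrix lies in $\cM$ if and only if each neuron is idle or has a type, and each of the first $M$ columns sums to $1$. Two minima satisfy $\theta\lc\beta$ if and only if no neuron has one type in $\theta$ and a different type in $\beta$.
\end{lemma}

For completeness, Appendix \ref{pf:relu} contains a proof.

\subsection{The $k$-piece linear connectivity}

\begin{theorem}\label{thm:4pl}
If $m\ge2M-1$, every pair of minima is $4$-PL connected.
\end{theorem}

The proof is in Appendix \ref{pf:4pl}.

\subsection{Star-shaped connectivity}

By Lemma \ref{lem:relu}, $\cM$ is a finite union of polytopes of dimension $m-M$. Let $\mathrm{Unif}(\cM)$ be the normalized $(m-M)$-dimensional volume on it.

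\begin{theorem}\label{thm:relu-star}
\begin{enumerate}
\item[(a)] With probability at least $1-M(1-M^{-k})^m$, $k$ i.i.d.\ samples from $\mathrm{Unif}(\cM)$ have a center.
\item[(b)] If $m\ge kM$, then any $k$ minima are $2$-PL connected to one common minimum.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:relu-star}. The case $k=2$ of (a) gives $2$-PL connectivity. In \cite{LLW24} the exponent in (a) is $m-kM$, and the proof treats the types of that many neurons as independent. Under the volume measure they are in general dependent, so we prove the comparison that the union bound needs.

\section{Conclusion}

Star-shaped connectivity of linear networks comes from a basic fact: a linear map can be prescribed freely on independent vectors. Applying this fact in each layer shortens the proof and removes the depth from the width bound. It would be interesting to determine the optimal width for small input dimension, where Proposition \ref{prop:sharp} does not apply.

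\appendix

\section{Proofs in Section \ref{sec:linear}}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\paragraph*{Proof of Lemma \ref{lem:segment}.}
Let $s=1-t$. For every $l\in[L]$,
\[
(ta_l+sb_l)(tA_l+sB_l)=ta_{l-1}+sb_{l-1}-ts\,(a_l-b_l)(A_l-B_l).
\]
The last term vanishes, by hypothesis if $l<L$ and because $a_L=b_L=1$ if $l=L$. Applying the identity for $l=L,\dots,1$ gives $(tA_L+sB_L)\cdots(tA_1+sB_1)=ta_0+sb_0=Q$. \qed

\paragraph*{The center.}
Let $\theta_1,\dots,\theta_r$ be independent. Put $B_L=A_L^{(1)}$, and for each $l\in[L-1]$ choose $B_l$ with
\begin{equation}\label{eq:center}
a_l^{(1)}B_l=a_{l-1}^{(1)},\qquad
\big(a_l^{(i)}-a_l^{(1)}\big)B_l=\big(a_l^{(i)}-a_l^{(1)}\big)A_l^{(i)}\quad(2\le i\le r).
\end{equation}
This is possible because the $r$ vectors multiplying $B_l$ are linearly independent. By the first equation, $\beta=(B_L,\dots,B_1)$ has readouts $b_l=a_l^{(1)}$ for all $l$. In particular $b_0=Q$, so $\beta\in\cM$. The other equations now say that $(a_l^{(i)}-b_l)(A_l^{(i)}-B_l)=0$, which also holds trivially for $i=1$. By Lemma \ref{lem:segment}, $\beta$ is a center.

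\paragraph*{The exceptional set.}
Let $m\ge r$. If $Q=0$, the origin is a center of every tuple, by homogeneity. If $Q\ne0$, we show that almost every tuple is independent.

Since $a_1A_1=Q$, some entry of $a_1$ is nonzero. Where the $k$th entry is nonzero, this equation just expresses the $k$th row of $A_1$ as a smooth function of all the other weights. Hence $\cM$, and so $\cM^r$, is covered by finitely many smooth charts in which all entries of the layers $2,\dots,L$ are among the free coordinates. The polynomial
\[
\prod_{l=1}^{L-1}\det\Big[\big(a_l^{(i)}\big)_j\Big]_{i,j\in[r]}
\]
involves only these entries. It is not the zero polynomial, since it equals $1$ when $A_L^{(i)}=e_i^T$ and $A_l^{(i)}=I$ for $1<l<L$. So it is nonzero almost everywhere in each chart, and wherever it is nonzero the tuple is independent. \qed

\medskip
The same proof allows unequal hidden widths, each at least $r$: read $I$ as a rectangular identity matrix.

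\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

Let the columns of $\Pi\in\R^{d\times(d-1)}$ be a basis of $\ker Q$, and put $C_i=A_1^{(i)}\Pi$ for $i\in[m+1]$. Then $a_1^{(i)}C_i=0$. In each chart of Appendix \ref{pf:main}, $m-1$ rows of each $A_1^{(i)}$ are free. The corresponding rows of the $C_i$ can take arbitrary values in $\R^{d-1}$, and there are $m^2-1\le d-1$ of them, so they are linearly independent almost everywhere. Thus, for almost every tuple, $C_i$ has rank $m-1$ and left kernel $\R a_1^{(i)}$, and the row spaces of the $C_i$ form a direct sum. By Appendix \ref{pf:main} with $r=2$, we may also assume that no two of the $a_1^{(i)}$ are parallel.

Suppose that such a tuple has a center $\beta$, and put $D=B_1\Pi$. Since $b_1\ne0$ and $b_1D=0$, the rank of $D$ is less than $m$.

The vector $b_1$ is parallel to at most one $a_1^{(i)}$, so $b_1C_i\ne0$ for at least $m$ indices $i$. Fix one of them, and let $p$ be the product of the layers $L,\dots,2$ of $t\theta_i+(1-t)\beta$. For small $t>0$ we have $pC_i\ne0$, by continuity. As this point is a minimum, $t\,pC_i+(1-t)\,pD=Q\Pi=0$. So the row space of $D$ contains a nonzero vector from each of $m$ direct summands. Its rank is then at least $m$, a contradiction. \qed

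\subsection{Proof of Theorem \ref{thm:3pl}}\label{pf:3pl}

The first assertion is Theorem \ref{thm:main} with $r=2$. For the second we may assume $Q\ne0$, so that all readouts of $\theta_1,\theta_2$ are nonzero. For each $l\in[L-1]$ pick a row vector $b_l$ outside the two lines $\R a_l^{(1)}$ and $\R a_l^{(2)}$. Put $b_0=Q$ and $B_L=b_{L-1}$. As in \eqref{eq:center}, solve
\[
b_lB_l=b_{l-1},\qquad \big(a_l^{(1)}-b_l\big)B_l=\big(a_l^{(1)}-b_l\big)A_l^{(1)}\qquad(l\in[L-1]).
\]
Then $\beta=(B_L,\dots,B_1)$ is a minimum with readouts $b_l$, and $\theta_1\lc\beta$ by Lemma \ref{lem:segment}. The minima $\beta$ and $\theta_2$ are independent, so Theorem \ref{thm:main} joins them by two more segments. \qed

\section{Proofs in Section \ref{sec:relu}}

\subsection{Proof of Lemma \ref{lem:relu}}\label{pf:relu}

By continuity and homogeneity, $\theta\in\cM$ means that $\sum_u\sigma(w_u\cdot x)=\sum_{j\le M}\sigma(x_j)$ for all $x\in\R^d$. The stated conditions clearly imply this identity. Conversely, $x=-e_j$ shows that column $j$ is nonnegative. Then $x=e_j$ shows that it sums to $1$ if $j\le M$, and vanishes otherwise. For distinct $j,h\le M$, the choice $x=e_j-e_h$ gives
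\[
1=\sum_u\sigma(w_{uj}-w_{uh})=1-\sum_u\min(w_{uj},w_{uh}),
\]
so no row has two positive entries.

Convex combinations preserve nonnegativity and column sums. Hence a segment between minima leaves $\cM$ exactly when some row acquires two positive entries, which is the second assertion. \qed

\medskip
For an injection $\pi:[M]\to[m]$, define the \emph{vertex} $V_\pi\in\cM$ by giving neuron $\pi(j)$ the weight $e_j$ and leaving the other neurons idle. By the lemma, each minimum is linearly connected to a vertex: keep one neuron of each type.

\subsection{Proof of Theorem \ref{thm:4pl}}\label{pf:4pl}

If $M=1$ then $\cM$ is convex, so assume $M\ge2$, and hence $m>M$. Fix a vertex $V_\pi\lc\theta_1$. Let $c:[m]\to[M]$ record the types in $\theta_2$, with arbitrary values at idle neurons. Then $c$ is onto, and $V_\rho\lc\theta_2$ whenever $c\circ\rho=\mathrm{id}$.

Pick a neuron $u$ that is idle in $V_\pi$, and put $j=c(u)$ and $v=\pi(j)$. If $c(v)=j$, replace $u$ by $v$. In either case there is a $\rho$ with $c\circ\rho=\mathrm{id}$ whose image contains $u$ and $v$. The neuron $u$ has type $j$ in $V_\rho$, and is idle or of type $j$ in $V_\pi$. Now choose $M-1\le m-M$ neurons that are idle in $V_\rho$. None of them is $u$ or $v$, so those that are not idle in $V_\pi$ have distinct types there, all different from $j$. Extend these types to a bijective labelling of the $M-1$ neurons by $[M]\setminus\{j\}$, and label $u$ by $j$. By Lemma \ref{lem:relu}, the vertex $V$ with these labels satisfies
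\[
\theta_1\lc V_\pi\lc V\lc V_\rho\lc\theta_2.
\]
This is the required path. \qed

\subsection{Proof of Theorem \ref{thm:relu-star}}\label{pf:relu-star}

\paragraph*{Part (a).}
A sample from $\mathrm{Unif}(\cM)$ almost surely has no idle neuron, so its types form a map $c:[m]\to[M]$. We first prove that, for all $S\subseteq[m]$ and $j\in[M]$,
\begin{equation}\label{eq:avoid}
\PP\big(j\notin c(S)\big)\le(1-1/M)^{|S|}.
\end{equation}
This is a negative dependence inequality of the kind studied in \cite{Pem00}; we verify it directly.

The minima with a given $c$ form a product of open simplices. So the probability of $c$ is proportional to $\prod_h g(|c^{-1}(h)|)$, where $g(n)=\sqrt n/(n-1)!$ for $n\ge1$ and $g(0)=0$. The ratio $g(n+1)/g(n)=\sqrt{1+1/n}\,/n$ decreases for $n\ge1$. Hence
\begin{equation}\label{eq:logconcave}
g(x)g(y+p)\ge g(y)g(x+p)\qquad\text{for integers }x\ge y\ge0,\ p\ge0.
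\end{equation}

Let $F$ be the event $j\notin c(S)$, and let $X_h$ count the neurons of type $h$ outside $S$. For $h\ne j$, exchanging the types $j$ and $h$ outside $S$ is an involution on the maps in $F$, and it exchanges $X_j$ and $X_h$. Apply \eqref{eq:logconcave} with $p=|S\cap c^{-1}(h)|$: of two paired maps, the one with $X_j\ge X_h$ is at least as likely. Therefore $\E[X_j1_F]\ge\E[X_h1_F]$. Summing over all $h\in[M]$ gives $M\,\E[X_j1_F]\ge(m-|S|)\PP(F)$. The neurons outside $S$ play symmetric roles, so each $u\notin S$ satisfies $\PP(F,\ c(u)=j)\ge\PP(F)/M$. Induction on $|S|$ now gives \eqref{eq:avoid}.

Let $c_1,\dots,c_k$ be the type maps of the $k$ samples, and let $F_j$ be the event that no neuron has type $j$ in all of them. Given all the maps except $c_i$, this event has the form $j\notin c_i(S)$. A uniformly random map $[m]\to[M]$ attains equality in \eqref{eq:avoid}. So replacing the $c_i$, one at a time, by independent uniformly random maps cannot decrease $\PP(F_j)$. Thus $\PP(F_j)\le(1-M^{-k})^m$.

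If no $F_j$ occurs, choose for each $j$ a neuron $\pi(j)$ that has type $j$ in every sample. Then $V_\pi$ is a center by Lemma \ref{lem:relu}. A union bound over $j$ finishes the proof.

\paragraph*{Part (b).}
We follow \cite{LLW24}. Join each $\theta_i$ to a vertex $V_i$. Since $m\ge kM$, there are $M$ neurons that are idle in all of $V_1,\dots,V_{k-1}$. Label them bijectively by $[M]$, keeping any types they have in $V_k$. The resulting vertex is linearly connected to every $V_i$. \qed

\end{document}
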